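\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Area}{\mathrm{Area}}

\title{A Short Proof of the Sample Complexity of Neural Policy\\
Mirror Descent on Low-Dimensional Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the states of a Lipschitz Markov decision process lie on a $d$-dimensional manifold in $\RR^D$, neural policy mirror descent with convolutional networks needs only $\tilde O(\epsilon^{-d/\alpha-2})$ samples to reach accuracy $\epsilon$. This is a theorem of Xu, Ji, Chen, Wang and Zhao. We give a short proof for the same algorithm and network class, with the same powers of the accuracy, the horizon, the number of actions, and the mismatch and concentrability coefficients. One explicit formula, a maximum of bumps generated by the tent map, replaces the charts, partitions of unity and splines of the original argument. One identity controls the policy updates, and one exponential moment bound controls both the critic and the actor. The only results quoted without proof are two standard facts about small balls on a manifold.
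\end{abstract}

\section{Introduction}

Policy gradient methods with deep networks work well on image inputs, although nonparametric rates in the number of pixels would predict failure. \citet{xu} explain this through the intrinsic dimension of the state space. They analyze neural policy mirror descent (NPMD) with convolutional neural networks (CNNs) and obtain a sample complexity whose exponent involves the dimension $d$ of the state manifold, and not the ambient dimension $D$.

Their proof is long, mostly because of the networks. It cuts the target function into charts, expands each piece in splines, builds a CNN for each component, and assembles these with lemmas from several earlier papers. We prove their total sample complexity theorem (Theorem~\ref{thm:total} below) without this machinery. Table~\ref{tab} compares the two arguments. Our contributions are the following.
\begin{enumerate}
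\item[(1)] We approximate a Lipschitz function on the manifold by the single formula \eqref{eq:F}, which uses only distances in $\RR^D$. Its depth is about the square root of the number of points at which the function is stored. The network class is therefore so small that the crudest covering bound suffices.
\item[(2)] We treat the critic and actor errors as one perturbation of exact mirror descent, and bound both by the same elementary inequality. This inequality also accounts for the reuse of the critic's samples by the actor.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{5.9cm}|p{5.3cm}|}
\hline
Step & \citet{xu} & This paper\\ \hline\hline
Iteration & Ideal intermediate policy, separate critic and actor lemmas & One identity, used twice\\ \hline
Approximation & Atlas, partition of unity, B-splines, product and chart networks & A maximum of bumps\\ \hline
CNN realization & Lemmas for composing, stacking, summing and rescaling CNNs & One layer per step of a program\\ \hline
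Estimation & Refined covering bound, two imported regression lemmas & Parameter count, one moment bound\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\subsection{Related Work}

\textbf{Policy mirror descent.}
The algorithm and the theorem are due to \citet{xu}. So are three short observations that we reprove: $Q^\pi$ is Lipschitz, the actor's target stays approximately Lipschitz, and such a function is close to its Lipschitz envelope. Our iteration bound uses the performance difference identity of \citet{kakade} and the potential function of \citet{xiao}. Reading a fitted actor as an exact mirror step with an inexact value function goes back at least to \citet{yuan} and \citet{alfano}.

\textbf{Very deep networks.}
Storing many values in one weight is the bit extraction idea of \citet{bartlett}. \citet{yar18} combined it with two scales and well-separated subgrids to obtain square-root depth on a cube. \citet{vardi} store locations together with labels and compare the input with each decoded location. We borrow these ideas, as well as the squaring network of \citet{yar17}. Instead of extracting bits, we read a list off an orbit of a chaotic map, as \citet{piantadosi} and \citet{boue} do.

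\textbf{Approximation on low-dimensional sets.}
The closest result to our approximation theorem is that of \citet{nagler}, who treat all smoothness orders and sets of low Minkowski dimension. They use grids, a memorization theorem and median smoothing, and do not track the dependence on $D$, which matters here. Envelope formulas originate with \citet{mcshane}, and \citet{hong} realize them by wide ReLU networks. Simulation of dense layers by convolutions appears in \citet{oono}. Our statistical step is the standard one for least squares \citep{gyorfi}. What we add is the combination \eqref{eq:F} and the short proof it allows.

\subsection{Notation}
We write $t_+=\max(t,0)$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the supremum norm. Scalar maps and maxima act on vectors coordinatewise. Constants, including those in $O(\cdot)$, depend only on the quantities $d,\alpha,\omega,B,\Area(\cS),\bar L,\mu$ introduced below. In particular they do not depend on $D$. The symbol $\tilde O(\cdot)$ also hides logarithms.

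\subsection{Roadmap}
Sections~\ref{sec:back} and~\ref{sec:alg} describe the setting and the algorithm. Section~\ref{sec:main} states three estimates and derives the main theorem from them, and Section~\ref{sec:disc} comments on the proof. Each estimate is proved in its own appendix.

\section{Background}\label{sec:back}

\subsection{Markov Decision Process}
The process has state space $\cS\subset\RR^D$, finite action set $\cA$, transition kernel $\cP$, cost $c\colon\cS\times\cA\to[0,C]$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. The value functions $V^\pi$ and $Q^\pi$ of a policy take values in $[0,H]$, where $H=C/(1-\gamma)$. They satisfy
\begin{equation}\label{eq:bellman}
Q^\pi(s,a)=c(s,a)+\gamma\,\EE_{s'\sim\cP(\cdot|s,a)}V^\pi(s'),\qquad
V^\pi(s)=\langle Q^\pi(s,\cdot),\pi(\cdot|s)\rangle .
\end{equation}
We write $V^\pi(\rho)=\EE_\rho V^\pi$, and fix an optimal (cost-minimizing) policy $\pi^\star$ with value $V^\star$.

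The visitation distribution is $\nu^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t)$, for the trajectory of $\pi$ with $s_0\sim\rho$. The term $t=0$ shows that $\nu^\pi\ge(1-\gamma)\rho$. A \emph{rollout} follows $\pi$, stops with probability $1-\gamma$ before each transition, and returns its last state and action. It makes $1/(1-\gamma)$ oracle calls on average. Started from $\rho$, it returns a state with law $\nu^\pi$.

\subsection{Riemannian Manifold}
Let $\cS\subset\RR^D$ be a compact smooth $d$-dimensional submanifold without boundary, with geodesic distance $d_\cS$ and reach $\omega>0$. Thus every point at distance less than $\omega$ from $\cS$ has a unique nearest point in $\cS$. We quote two facts. For $x,y\in\cS$ and a constant $c_d$ depending only on $d$,
\begin{align}
d_\cS(x,y)&\le2\|x-y\| &&\text{if }\|x-y\|\le\omega/2,\label{eq:geo}\\
c_d^{-1}r^d\le\Area\{z\in\cS:\|z-x\|\le r\}&\le c_dr^d&&\text{if }0<r\le\omega/4.\label{eq:vol}
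\end{align}
For \eqref{eq:geo} see \citet[Proposition 6.3]{niyogi}. For \eqref{eq:vol} see \citet[Lemma III.23]{aamari} or \citet[Lemma A.3]{berenfeld}.

Call a set \emph{$r$-separated} if its points are more than $r$ apart. The balls of radius $r/2$ around these points are disjoint. Hence \eqref{eq:vol} gives the \emph{packing bounds}: for $r\le R\le\omega/8$, an $r$-separated subset of $\cS$ has $O(r^{-d})$ points, and $O((R/r)^d)$ of them lie within distance $R$ of any given point of $\cS$.

\subsection{Convolutional Neural Networks}
We use the class $\cF=\cF(M,L,J,I,R_1,R_2)$ of \citet{xu}. The input $x\in\RR^D$ is placed in the first column (channel) of an otherwise zero matrix with $D$ rows. This matrix passes through $M$ blocks of $L$ layers. Each layer has the form
\[
Z'_{k,j}=\Bigl(\sum_{i\le I}\sum_{l}W_{j,i,l}\,Z_{k+i-1,l}+b_{k,j}\Bigr)_+,\qquad Z_{k,l}=0\text{ for }k>D,
\]
with at most $J$ channels and with parameters in $[-R_1,R_1]$. The output is an affine function of the last matrix, with coefficients in $[-R_2,R_2]$.

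\section{Neural Policy Mirror Descent}\label{sec:alg}
Let $\kappa\ge1$ be the mismatch coefficient of Assumption~\ref{as:dist} below. The temperatures and step sizes of \citet{xu}, who write $\gamma_\rho$ for $\beta$, are
\[
\beta=1-\frac{1-\gamma}{\kappa},\qquad \lambda_k=\frac{C\beta^k}{1-\beta},\qquad \eta_k=\frac1{\lambda_{k+1}}.
\]
The $k$-th policy is $\pi_k(a|s)\propto\exp(f_k(s,a)/\lambda_k)$, where $f_0=0$. Iteration $k$ makes the two updates below for every action $a$. The critic class $\cF_H$ and the actor class $\cF_{H'}$ are defined in Section~\ref{sec:approx}. Minimizers exist by compactness and are chosen measurably.

\subsection{Critic Update}
Draw $s_1,\dots,s_N$ independently from $\nu^{\pi_k}$. Let $(s_i',a_i')$ be returned by a fresh rollout of $\pi_k$ started from $\cP(\cdot|s_i,a)$, and put $y_i=c(s_i,a)+\frac\gamma{1-\gamma}c(s_i',a_i')$. Then $y_i\in[0,H]$, and $\EE[y_i\mid s_i]=Q^{\pi_k}(s_i,a)$ by \eqref{eq:bellman}. The critic is
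\[
Q_k(\cdot,a)\in\arg\min_{f\in\cF_H}\sum_{i=1}^N\bigl(f(s_i)-y_i\bigr)^2 .
\]

\subsection{Actor Update}
On the same states, $f_{k+1}/\lambda_{k+1}$ is fitted to $f_k/\lambda_k-\eta_kQ_k$. Multiplying by $\lambda_{k+1}$ turns this into
\[
f_{k+1}(\cdot,a)\in\arg\min_{f\in\cF_{H'}}\sum_{i=1}^N\bigl(f(s_i)-\beta f_k(s_i,a)+Q_k(s_i,a)\bigr)^2 .
\]
In expectation, $K$ iterations make $O(KN|\cA|/(1-\gamma))$ oracle calls.

\section{Main Results}\label{sec:main}
The three assumptions of this section are taken from \citet{xu}.

\begin{assumption}[Manifold]\label{as:man}
$\cS\subset[-B,B]^D$ is a compact smooth $d$-dimensional submanifold without boundary, of reach $\omega>0$. We take $B\ge1$.
\end{assumption}

\subsection{Iteration Complexity}

\begin{assumption}[Mismatch and concentrability]\label{as:dist}
The coefficient $\kappa=\|\mathrm d\nu^{\pi^\star}/\mathrm d\rho\|_\infty$ is finite. For all $k$ and $\pi\in\{\pi_{k+1},\pi^\star\}$, we have
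$1+\chi^2(\nu^\pi,\nu^{\pi_k})=\EE_{\nu^{\pi_k}}[(\mathrm d\nu^\pi/\mathrm d\nu^{\pi_k})^2]\le C_\nu$.
\end{assumption}

Exact fits would give $f_{k+1}=\beta f_k-Q^{\pi_k}$. We therefore measure the whole error of an iteration by
\[
e_k=\beta f_k-f_{k+1}-Q^{\pi_k},\qquad
\delta_k^2=\sum_{a\in\cA}\EE_{s\sim\nu^{\pi_k}}\,e_k(s,a)^2 .
\]

\begin{theorem}[Error propagation]\label{thm:iter}
Suppose Assumption~\ref{as:dist} holds and $\EE\delta_k^2\le\delta^2$ for all $k<K$. Then
\[
\EE\bigl[V^{\pi_K}(\rho)-V^\star(\rho)\bigr]\le H(1+\log|\cA|)\beta^K+\frac{4\sqrt{C_\nu}\,\delta}{(1-\gamma)(1-\beta)} .
\]
\end{theorem}
See Appendix~\ref{app:iter} for the proof.

\subsection{Function Approximation with CNN}\label{sec:approx}

\begin{assumption}[Lipschitz MDP]\label{as:lip}
For some $\alpha\in(0,1]$ and all $s,s',a$,
\[
|c(s,a)-c(s',a)|\le L_c\,d_\cS(s,s')^\alpha,\qquad
d_{\mathrm{TV}}\bigl(\cP(\cdot|s,a),\cP(\cdot|s',a)\bigr)\le L_\cP\,d_\cS(s,s')^\alpha .
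\]
\end{assumption}

Put $\bar L=L_c/H+\gamma L_\cP$. For $\tau\ge0$ define the convex, symmetric set
\[
\Lip_\tau=\bigl\{g\colon\cS\to[-1,1]\ :\ |g(x)-g(y)|\le\bar L\,d_\cS(x,y)^\alpha+2\tau\text{ for all }x,y\bigr\}.
\]
Points in different components of $\cS$ impose no condition. Since $0\le V^\pi\le H$, equation \eqref{eq:bellman} gives $|Q^\pi(s,a)-Q^\pi(s',a)|\le(L_c+\gamma HL_\cP)\,d_\cS(s,s')^\alpha$. That is,
\begin{equation}\label{eq:Qlip}
Q^\pi(\cdot,a)\in H\cdot\Lip_0\quad\text{for all $\pi$ and $a$.}
\end{equation}
Let $\cF_A=\cF\cap(A\cdot\Lip_\tau)$ and $H'=H/(1-\beta)$. Then $\cF_H$ and $\cF_{H'}$ are exactly the restricted critic and actor classes of \citet{xu}, with their $L_Q=H\bar L$ and $\epsilon_Q=H\tau$. By convexity and symmetry,
\begin{equation}\label{eq:target}
(\beta f_k-Q_k)(\cdot,a)=H'\Bigl(\beta\,\frac{f_k(\cdot,a)}{H'}+(1-\beta)\,\frac{-Q_k(\cdot,a)}H\Bigr)\in H'\cdot\Lip_\tau .
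\end{equation}

Fix any constant $\mu>0$ and any filter size $I\in[2,D]$. With a sufficiently large integer constant $c_0$, set
\begin{equation}\label{eq:arch}
\begin{gathered}
\tau=\mu\,(D^3/N)^{\frac\alpha{d+2\alpha}},\qquad M=D+\lceil c_0\tau^{-\frac d{2\alpha}}\rceil,\qquad L=\lceil\log N\rceil,\\
J=c_0D,\qquad R_1=1,\qquad R_2=2H'.
\end{gathered}
\end{equation}
Throughout, $N$ is large enough that
\begin{equation}\label{eq:large}
N\ge D^3,\qquad N\ge1/(1-\beta),\qquad \tau\le1 .
\end{equation}

\begin{theorem}[Approximation]\label{thm:approx}
Suppose Assumption~\ref{as:man} holds, and let $A\in\{H,H'\}$. For every $g\in\Lip_\tau$ there is $f\in\cF_A$ with $\|f-Ag\|_\infty\le3A\tau$.
\end{theorem}
See Appendix~\ref{app:approx} for the proof. By \eqref{eq:Qlip} and \eqref{eq:target}, the theorem applies to the targets of both updates.

\subsection{Sample Complexity}

\begin{theorem}[Error of one iteration]\label{thm:stat}
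Suppose Assumptions~\ref{as:man} and~\ref{as:lip} hold, and put $\sigma^2=(\tau^2+D^5/N)\log^3N$. Then $\EE\delta_k^2=O(|\cA|H'^2\sigma^2)$, uniformly in $k$.
\end{theorem}
See Appendix~\ref{app:stat} for the proof. The main theorem now follows.

\begin{theorem}[Total sample complexity]\label{thm:total}
Suppose Assumptions~\ref{as:man}--\ref{as:lip} hold. Let $0<\epsilon\le H$ (for larger $\epsilon$ every policy is $\epsilon$-optimal), and put
\[
\Lambda=\frac{\kappa^2C\sqrt{C_\nu|\cA|}}{(1-\gamma)^4\epsilon},\qquad
K=\Bigl\lceil\frac\kappa{1-\gamma}\log\frac{2H(1+\log|\cA|)}\epsilon\Bigr\rceil .
\]
There is $N=\tilde O(D^3\Lambda^{\frac d\alpha+2}+D^5\Lambda^2)$ for which NPMD with the parameters \eqref{eq:arch} satisfies $\EE[V^{\pi_K}(\rho)-V^\star(\rho)]\le\epsilon$. Up to these powers of $D$, the expected number of oracle calls is
\[
\tilde O\Bigl(\kappa^{\frac{2d}\alpha+5}\,C_\nu^{\frac d{2\alpha}+1}\,|\cA|^{\frac d{2\alpha}+2}\,(1-\gamma)^{-\frac{4d}\alpha-10}\,C^{\frac d\alpha+2}\,\epsilon^{-\frac d\alpha-2}\Bigr).
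\]
\end{theorem}

\begin{proof}
We have $\beta^K\le e^{-K(1-\gamma)/\kappa}$ and $\sqrt{C_\nu|\cA|}\,H'/((1-\gamma)(1-\beta))=\epsilon\Lambda$. Theorems~\ref{thm:iter} and~\ref{thm:stat} thus bound the expected gap by $\epsilon/2+O(\epsilon\Lambda\sigma)$. This is at most $\epsilon$ once $\Lambda\sigma$ is below a small constant, which holds for an $N$ of the stated size. Since $\Lambda\ge1/(1-\beta)$, this $N$ can be taken to satisfy \eqref{eq:large}. Substituting $K$ and $N$ into $KN|\cA|/(1-\gamma)$ gives the last claim.
\end{proof}

\begin{remark}[Network size]
The theorem of \citet{xu} provides an architecture with $M=O(N^{d/(d+2\alpha)})$, $L=O(\log N+D+\log D)$, $J=O(D)$, $R_1=O(1)$ and $\log R_2=O(\log^2N+D\log N)$, where the constants may involve $\log H$. The choice \eqref{eq:arch} meets each of these bounds, because $D\le N^{1/3}\le N^{d/(d+2\alpha)}$ and $R_2\le2HN$. Their sample bound also hides a power of $D$.
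\end{remark}

\begin{remark}[The constant $\mu$]
The value of $\epsilon_Q$ printed in their theorem corresponds to $\mu=(1+\bar L^2)H$. The regression lemma through which their proof passes (their Appendix~G) assumes the scale-free condition $\mu=O(1+\bar L)$. Theorem~\ref{thm:total} covers both, with constants polynomial in $\mu$ and $1/\mu$. For $\mu=1+\bar L$ the constants do not involve $H$. For the printed value they involve $H$ through $\mu$, which their proof likewise treats as a constant.
\end{remark}

\section{Conclusion and Discussion}\label{sec:disc}
The sample complexity of NPMD follows from a mirror descent identity, an explicit approximation formula and a parameter count. We close with two comments.

\textbf{Why square-root depth.}
A maximum of $m$ bumps, one for each point of a net, would approximate equally well with depth about $m$. But with weights of order one, the entropy of narrow networks is quadratic in the depth; see \citet{ou} for dense networks. \citet[Appendix F]{xu} avoid the square by taking $(JIR_1)^L\le1/M$. We cannot follow them here. The class $\cF$ has no skip connections and each layer is $JIR_1$-Lipschitz in the maximum norm, so under that condition every member varies by at most $2BDJR_2M^{-M}$ on $\cS$. Taking $R_1=1$ and depth about $\sqrt m$ gives the required accuracy and entropy in the same class.

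\textbf{Use of the geometry.}
The proof sees $\cS$ only through \eqref{eq:geo} and the packing bounds. It needs no tangent spaces, and no constant depends on a choice of charts.

\appendix

\section{Proof for Iteration Complexity}\label{app:iter}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
Sum $\gamma^t\bigl(c(s_t,a_t)+\gamma V^{\pi_k}(s_{t+1})-V^{\pi_k}(s_t)\bigr)$ along a trajectory of any policy $\pi$ and take expectations. The sum telescopes, and \eqref{eq:bellman} gives
\[
(1-\gamma)\bigl(V^{\pi_k}(\rho)-V^\pi(\rho)\bigr)=\EE_{\nu^\pi}\langle Q^{\pi_k},\pi_k-\pi\rangle .
\]
Since $\lambda_{k+1}=\beta\lambda_k$, the function $Q^{\pi_k}+e_k=\beta f_k-f_{k+1}$ differs from $\lambda_{k+1}\log(\pi_k/\pi_{k+1})$ by a function of the state alone. Therefore
\begin{multline}\label{eq:id}
(1-\gamma)\bigl(V^{\pi_k}(\rho)-V^\pi(\rho)\bigr)\\
=\lambda_{k+1}\EE_{\nu^\pi}\bigl[\KL(\pi_k\|\pi_{k+1})+\KL(\pi\|\pi_k)-\KL(\pi\|\pi_{k+1})\bigr]-\EE_{\nu^\pi}\langle e_k,\pi_k-\pi\rangle .
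\end{multline}
For $\pi\in\{\pi_{k+1},\pi^\star\}$, Cauchy--Schwarz and Assumption~\ref{as:dist} bound the last term in absolute value by $2\,\EE_{\nu^\pi}\|e_k(s,\cdot)\|\le2\sqrt{C_\nu}\,\delta_k$.

Write $\Delta_k=V^{\pi_k}(\rho)-V^\star(\rho)$, $U_k=\EE_{\nu^{\pi^\star}}\KL(\pi^\star\|\pi_k)$ and $S_k=\lambda_{k+1}\EE_{\nu^{\pi^\star}}\KL(\pi_k\|\pi_{k+1})$. Apply \eqref{eq:id} first to $\pi_{k+1}$, using $\KL\ge0$ and $\nu^{\pi_{k+1}}\ge(1-\gamma)\rho\ge(1-\beta)\nu^{\pi^\star}$, and then to $\pi^\star$:
\begin{align*}
(1-\gamma)(\Delta_{k+1}-\Delta_k)&\le-(1-\beta)S_k+2\sqrt{C_\nu}\,\delta_k,\\
(1-\gamma)\Delta_k&\le S_k+\lambda_{k+1}(U_k-U_{k+1})+2\sqrt{C_\nu}\,\delta_k .
\end{align*}
Add $1-\beta$ times the second line to the first. As $(1-\beta)\lambda_{k+1}=C\beta^{k+1}$, the potential $\Phi_k=(1-\gamma)\Delta_k+C\beta^kU_k$ satisfies
\[
\Phi_{k+1}\le\beta\Phi_k+4\sqrt{C_\nu}\,\delta_k .
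\]
The policy $\pi_0$ is uniform, so $\Phi_0\le C(1+\log|\cA|)$. Take expectations, iterate, and use $\EE\delta_k\le\delta$ and $(1-\gamma)\Delta_K\le\Phi_K$.
\end{proof}

\section{Proof for CNN Approximation}\label{app:approx}

\subsection{Programs as CNNs}
A \emph{program} acts on $O(D)$ real registers. At the start, $D$ of them hold the rescaled input $(x+B)/(2B)\in[0,1]^D$ and the others hold $0$. A \emph{step} simultaneously overwrites each register by $\ell$ or $\ell_+$, for its own affine function $\ell$ of the registers with all coefficients in $[-1,1]$. The operations $|v|=v_++(-v)_+$ and $\max(v,w)=v+(w-v)_+$, minima, and doubling (copy and add) take $O(1)$ steps, even on $O(D)$ registers at once. Multiplication by a fixed number $t\ge1$ takes $O(\log 2t)$ steps.

A program with $n$ steps is run by $D+n$ convolutional layers with $O(D)$ channels, filter size at most $2$, and parameters in $[-1,1]$. Indeed, the first layer rescales the input. For $j=2,\dots,D$, layer $j$ keeps channels $1,\dots,j-1$ and writes channel $j-1$, shifted up by one row, into channel $j$. The first row now contains the whole rescaled input. From then on, store each register $v$ in that row as the pair $v_+,(-v)_+$. Each step is then one layer of filter size $1$. Unused layers are filled with the identity, which is possible because all entries are nonnegative.

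\subsection{Proof of Theorem~\ref{thm:approx}}
Let $\bar g(x)=\inf_y\{g(y)+\bar L\,d_\cS(x,y)^\alpha\}$, where $y$ ranges over the component of $x$. Then $\max(-1,g-2\tau)\le\bar g\le g$, and $\bar g\in\Lip_0$ by the triangle inequality for $d_\cS^\alpha$. Put $G=(1+\bar g)/2$. We will find a program with $O(\tau^{-d/(2\alpha)}\log N)$ steps that computes a function
\begin{equation}\label{eq:goal}
F\colon\cS\to[0,1]\quad\text{with}\quad\|F-G\|_\infty\le\tau/2 .
\end{equation}
This is enough. For $c_0$ large, $f=A(2F-1)$ then belongs to $\cF$. Moreover $f/A$ takes values in $[-1,1]$ and is within $\tau$ of $\bar g\in\Lip_0$. So $f/A$ lies in $\Lip_\tau$ and is within $3\tau$ of $g$.

We work in the rescaled coordinates, so that $\cS\subset[0,1]^D$. This changes $\omega$, $\Area(\cS)$ and $\bar L$ by constant factors. With a small constant $c_1\le1$, put
\[
h=c_1\tau^{1/\alpha},\qquad r=\sqrt h\ge h,\qquad b=\bigl\lceil\log_2(\sqrt{D+1}/h)\bigr\rceil=O(\log N).
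\]
We take $c_1$ small enough that $9r\le\omega/8$. Let $T(t)=1-|2t-1|$ be the tent map on $[0,1]$, and let $T^i$ be its $i$-th iterate.

\paragraph{Step 1: Measure distances with the tent map.}
The function $\phi(t)=t-t^2$ satisfies $4\phi=T+\phi\circ T$. Iterating this identity gives
\[
q(t):=t-\sum_{i=1}^b4^{-i}T^i(t)=t^2+4^{-b}\phi(T^b(t))\in[t^2,\,t^2+h^2/D]\qquad(0\le t\le1).
\]
For $\ell\ge h$ and $x,z\in[0,1]^D$, define the penalty $p_\ell(x,z)=\bigl(\ell^{-2}\sum_{k=1}^Dq(|x_k-z_k|)-5\bigr)_+$. It takes $O(b)$ steps to compute from $x$ and $z$, and
\begin{equation}\label{eq:pen}
p_\ell(x,z)=0\ \text{ if }\|x-z\|\le2\ell,\qquad p_\ell(x,z)\ge1\ \text{ if }\|x-z\|\ge3\ell .
\end{equation}

\paragraph{Step 2: Store lists with the tent map.}
Every list $w_0,\dots,w_{m-1}\in[0,1]^{D+1}$ has a \emph{code} $u\in[0,1]^{D+1}$ such that
\begin{equation}\label{eq:code}
\|T^{jb}(u)-w_j\|\le h\qquad(0\le j<m).
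\end{equation}
To see this, note that $T^b$ maps every closed dyadic cube of side $2^{-b}$ onto $[0,1]^{D+1}$, and that such a cube has diameter at most $h$. Start from $v_{m-1}=w_{m-1}$. Going backwards, choose $v_j$ with $T^b(v_j)=v_{j+1}$ in such a cube containing $w_j$. Take $u=v_0$.

\paragraph{Step 3: Write down the approximation.}
Let $\cX$ be a maximal $h$-separated subset of $\cS$, and $\cY$ a maximal $r$-separated one. For each $y\in\cY$, list the pairs $(z,G(z))$ with $z\in\cX$ and $\|z-y\|\le r$. These lists are nonempty. We repeat entries to give them a common length $m$, and let $u_y$ be the code of the list of $y$. By the packing bounds,
\[
|\cY|=O(r^{-d})=O(h^{-d/2}),\qquad m=O((r/h)^d)=O(h^{-d/2}).
\]
Also, each point of $\cY$ has $O(1)$ others within distance $9r$. Greedy coloring therefore splits $\cY$ into $O(1)$ nonempty $9r$-separated classes $\cY_i$. For each class, define a selected code and a gate by
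\[
u^{(i)}(x)=\max_{y\in\cY_i}\bigl(u_y-p_{2r}(x,y)\mathbf 1\bigr)_+\in[0,1]^{D+1},\qquad
\psi_i(x)=\min_{y\in\cY_i}p_r(x,y).
\]
For $0\le j<m$ write $T^{jb}(u^{(i)}(x))=(z_{ij},t_{ij})\in[0,1]^D\times[0,1]$, and set
\begin{equation}\label{eq:F}
F(x)=\max_{i,j}\bigl(t_{ij}-p_h(x,z_{ij})-\psi_i(x)\bigr)_+\in[0,1].
\end{equation}
A program treats the classes in turn, reusing its registers. For each class it scans $\cY_i$ to get $u^{(i)}(x)$ and $\psi_i(x)$. It then applies $T^b$ repeatedly and updates the running maximum in \eqref{eq:F}. In total this takes $O((|\cY|+m)b)=O(\tau^{-d/(2\alpha)}\log N)$ steps.

\paragraph{Step 4: Bound the error.}
Fix $x\in\cS$. Suppose that $\|x-y\|<3r$ for some $y\in\cY_i$. All other points of $\cY_i$ are then more than $6r$ from $x$, so $u^{(i)}(x)=u_y$ by \eqref{eq:pen}. In this case \eqref{eq:code} shows that
\begin{equation}\label{eq:decode}
(z_{ij},t_{ij})\text{ is within $h$ of entry $j$ of the list of $y$, for every $j$.}
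\end{equation}

For the upper bound, consider a positive term in \eqref{eq:F}. It has $\psi_i(x)<1$, so such a $y$ exists by \eqref{eq:pen}. Let $(z,G(z))$ be entry $j$ of its list. The term also has $p_h(x,z_{ij})<1$, so $\|x-z_{ij}\|<3h$ and hence $\|x-z\|<4h$. By \eqref{eq:decode} and \eqref{eq:geo}, the term is at most $t_{ij}\le G(z)+h\le G(x)+O(h^\alpha)$. Terms equal to zero are at most $G(x)$.

For the lower bound, maximality gives $z\in\cX$ with $\|x-z\|\le h$, and $y$ in some class $\cY_i$ with $\|z-y\|\le r$. Then $\|x-y\|\le2r$, so $\psi_i(x)=0$ and \eqref{eq:decode} holds. The pair $(z,G(z))$ is an entry of the list of $y$, say entry $j$. Thus $\|x-z_{ij}\|\le2h$ and $p_h(x,z_{ij})=0$. It follows that $F(x)\ge t_{ij}\ge G(z)-h\ge G(x)-O(h^\alpha)$.

Hence $\|F-G\|_\infty=O(c_1^\alpha\tau)$, with an implied constant independent of $c_1$. This gives \eqref{eq:goal} when $c_1$ is small. \qed

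\section{Proof for Sample Complexity}\label{app:stat}

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:cover}
The class $\cF$ is a union of $\cN$ sets of $\|\cdot\|_\infty$-diameter at most $H/N$, where $\log\cN=O(N\sigma^2)$.
\end{lemma}
\begin{proof}
Let $n=ML$ and $\Gamma=JI+1$. Pad all layers with zeros to full size and divide the output coefficients by $R_2$. A network is then given by $n(J^2I+DJ)+DJ+1=O(nD^3)$ numbers in $[-1,1]$. By induction, the entries after $l$ layers are at most $B\Gamma^l$ in absolute value.

Change each parameter by at most $\xi$. The largest change $\xi_l$ of an entry after $l$ layers obeys $\xi_l\le\Gamma\xi_{l-1}+\xi B\Gamma^l$, so $\xi_l\le l\xi B\Gamma^l$. The output changes by at most $R_2(DJ+1)(n+1)B\Gamma^n\xi$. Since $R_2\le2HN$ and $D\le N$, this is at most $H/N$ for some $\xi\le1$ with $\log(1/\xi)=O(n\log N)$. Cutting the parameter cube into cells of side at most $\xi$ gives
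\[
\log\cN=O(D^3n^2\log N)=O\bigl((D^5+D^3\tau^{-d/\alpha})\log^3N\bigr).
\]
Finally, $D^3\tau^{-d/\alpha}=\mu^{-d/\alpha-2}N\tau^2$ by \eqref{eq:arch}.
\end{proof}

For $N$ independent samples from a law $P$, write $PZ$ for the mean of a function $Z$ and $P_NZ$ for its sample mean.

\begin{lemma}\label{lem:moment}
Let $\cZ$ be a union of $m$ sets of functions, each of $\|\cdot\|_\infty$-diameter at most $\xi$. Suppose that $|Z|\le4$ and $P(Z^2)\le16\,PZ$ for all $Z\in\cZ$. Then every $\hat Z\in\cZ$ chosen from the samples satisfies
\[
\EE\,P\hat Z\le2\,\EE\,P_N\hat Z+\frac{64\log m}N+3\xi .
\]
\end{lemma}
\begin{proof}
Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, we have $Pe^{-Z/32}\le1-PZ/64\le e^{-PZ/64}$. By independence, $\EE\exp\bigl(\frac N{64}(PZ-2P_NZ)\bigr)\le1$. Sum this over one representative $Z_j$ of each set. Jensen's inequality gives $\EE\max_j(PZ_j-2P_NZ_j)\le64\log m/N$. Replacing $\hat Z$ by its representative changes $P\hat Z-2P_N\hat Z$ by at most $3\xi$.
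\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}
Condition on the earlier iterations, which fixes $f_k$ and $\pi_k$. Fix an action and omit it from the notation. Let $\|\cdot\|_k$ be the norm of $L^2(\nu^{\pi_k})$, and let $P$ be the law of $(s_i,y_i)$.

For the critic, take $Z_f(s,y)=\bigl[(f(s)-y)^2-(Q^{\pi_k}(s)-y)^2\bigr]/H^2$ with $f\in\cF_H$. Then $|Z_f|\le4$ and $|Z_f|\le4|f-Q^{\pi_k}|/H$. Since $\EE[y\mid s]=Q^{\pi_k}(s)$, we have $PZ_f=\|f-Q^{\pi_k}\|_k^2/H^2$, and so $P(Z_f^2)\le16\,PZ_f$. By Lemma~\ref{lem:cover}, Lemma~\ref{lem:moment} applies with $m=\cN$ and $\xi=4/N$. The critic minimizes $P_NZ_f$, so $\EE\,P_NZ_{Q_k}\le\inf_fPZ_f\le9\tau^2$ by \eqref{eq:Qlip} and Theorem~\ref{thm:approx}. Hence
\[
\EE\|Q_k-Q^{\pi_k}\|_k^2\le H^2\Bigl(18\tau^2+\frac{64\log\cN+12}N\Bigr).
\]

The actor's target depends on the samples through $Q_k$, so we let the critic vary too. Take $Z_{f,Q}=(f-\beta f_k+Q)^2/H'^2$ with $f\in\cF_{H'}$ and $Q\in\cF_H$. These functions take values in $[0,4]$, because $\beta H'+H=H'$. Thus Lemma~\ref{lem:moment} applies with $m=\cN^2$ and $\xi=8/N$. The actor minimizes $P_NZ_{f,Q_k}$, so $P_NZ_{f_{k+1},Q_k}\le9\tau^2$ for every sample, by \eqref{eq:target} and Theorem~\ref{thm:approx}. Hence
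\[
\EE\|f_{k+1}-\beta f_k+Q_k\|_k^2\le H'^2\Bigl(18\tau^2+\frac{128\log\cN+24}N\Bigr).
\]

Both right-hand sides are $O(H'^2\sigma^2)$, and $e_k=(Q_k-Q^{\pi_k})-(f_{k+1}-\beta f_k+Q_k)$. Summing over the actions and averaging over the earlier iterations completes the proof. \qed

\end{document}
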